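# How Many Random Features Does Online Field Learning Need? Exact Exponents for Kernels with Exponential Spectral Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning and coverage algorithms save computation by replacing a Gaussian process (GP) with a model built on $D$ random Fourier frequencies. We ask how $D$ must grow with the number $T$ of noisy measurements when the field is drawn from the original GP on a fixed convex domain. For kernels whose spectral density decays like $e^{-\tau|v|}$, such as the rational quadratic kernel, we find the exact threshold $D=T^{q_*}$ in every dimension:
$$q_*=\operatorname{AGM}\Big(1,\ \tanh\frac{\pi\,\mathrm{diam}}{2\tau}\Big),$$
where AGM is the arithmetic–geometric mean. For larger exponents, the random-feature posterior mean and variance agree asymptotically with the exact ones under every adaptive sampling rule. For smaller exponents, the estimate is polynomially worse than the rate $T^{-1/2}$. Under maximum-variance probing, we determine the exponents of both the estimation error and the required confidence multiplier, for all polynomial choices of the feature count and the prior magnitude. Finally, for every non-analytic stationary kernel with continuous sample paths, probing with $D=T^q$, $q<1$, forces a multiplier of at least $T^{1-q-o(1)}$ along a sequence of horizons.

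## 1. Introduction

A robot team that monitors an unknown spatial field has to estimate the field while covering it. A common design couples Voronoi-based coverage control (Cortés et al., 2004) with a **Gaussian process (GP)** model. Regret bounds then follow from confidence bands $\mu_t\pm\sqrt{\beta}\,\sigma_t$ that contain the field at all times (Srinivas et al., 2012; Benevento et al., 2020).

Exact GP inference becomes slower as data accumulate. Du et al. (2025) therefore build their coverage algorithm, ORC, on the **online random-feature GP (O-RFGP)** (Rahimi and Recht, 2007; Lu et al., 2020), which needs $O(D^2)$ operations per measurement. Their confidence lemma treats the random-feature posterior as the conditional law of the field. This is correct if the field is drawn from the random-feature prior. If it is drawn from the GP being approximated, the bands can be too narrow, an effect known as variance starvation (Wang et al., 2018; Calandriello et al., 2019). The value of the method thus depends on how large $D$ must be for a mission of $T$ measurements.

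The general answer available is nearly linear in $T$. At a fixed noise level, Avron et al. (2017) show that $O(T\log T)$ frequencies give a spectral approximation on a fixed design. Their lower bound uses the Gaussian kernel on data sets of growing diameter. Bach (2017) and Rudi and Rosasco (2017) give related sufficient conditions for approximation and regression. Smaller models can be obtained by changing the features, through leverage-score sampling (Bach, 2017; Avron et al., 2017) or deterministic frequencies (Mutný and Krause, 2018; Jagdt et al., 2026). In one dimension, Ming and Yu (2025) show that the span of random features approximates analytic functions at an exponential rate, but they place no prior on the coefficients.

This paper treats the unmodified method on a fixed domain, with the following results.

**c1)** For spectral densities with exponential tails, we compute the exact exponents of the error and of the smallest valid $\beta$ under maximum-variance probing (Theorem 1). They are explicit elliptic integrals. They depend on the kernel, the domain and the dimension only through one scaled diameter.

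**c2)** For the same kernels and the standard prior magnitude, the critical feature exponent is an arithmetic–geometric mean, strictly between $0$ and $1$. Above it, O-RFGP reproduces the exact posterior mean and variance under any adaptive sampling rule (Theorem 2).

**c3)** A polynomial saving under probing requires an analytic kernel, even if the prior magnitude is polynomially tuned. Among spectral densities bounded below by an exponential, analyticity is also sufficient once the magnitude is tuned (Theorem 3).

The proofs reduce the learning problem to an extremal problem for entire functions, which we solve explicitly. Comparison with an extremal potential is a classical method (Saff and Totik, 1997). The elliptic modulus in our threshold also appears in the eigenvalue asymptotics of Widom (1964) for these kernels on an interval.

## 2. Problem Formulation

Write $e_v(x)=e^{iv\cdot x}$. The following assumption holds throughout.

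**Assumption 1.** The domain $\mathcal D\subset\mathbb R^d$ is compact and convex, with nonempty interior. The field $f$ is a centered GP with continuous paths and kernel $k(x,x')=\int e_v(x-x')\,dp(v)$, where $p$ is a symmetric probability measure. Measurements are $y_t=f(x_t)+\epsilon_t$ for $t\le T$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

A known prior mean can be subtracted, and positivity of $f$ is never used. A team of $n$ robots at $\mathbf x=(x^1,\dots,x^n)\in\mathcal D^n$ has locational cost
$$\ell(\mathbf x,f)=\int_{\mathcal D}\min_i|x-x^i|^2f(x)\,dx .$$
The regret $R_T$ is the sum of $\ell(\mathbf x,f)-\min\ell(\cdot,f)$ over the configurations used in successive rounds.

All limits are taken as $T\to\infty$ with $\mathcal D,k,\sigma,n$ fixed. "With high probability" means with probability tending to one. We write $X\lesssim Y$ if, for every $\varepsilon>0$, $X\le T^\varepsilon Y$ with high probability. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. The notation $X=O_P(Y)$ means that $X/Y$ is bounded in probability.

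## 3. Density Learning

### 3.1 Exact and Random-Feature Posteriors

Let $\mu_t$ and $\sigma_t^2$ be the exact GP posterior mean and variance after $t$ measurements. For fixed $q>0$ and $\alpha\ge0$, set
$$D=\lceil T^q\rceil,\qquad A=T^\alpha .$$
Here $A$ is the prior magnitude, and $\alpha=0$ is the standard choice. Draw $v_1,\dots,v_D$ independently from $p$, independently of the field and the noise. Define
$$\phi(x)=\sqrt{A/D}\,\big(\sin v_j\!\cdot\! x,\ \cos v_j\!\cdot\! x\big)_{j\le D},\qquad \hat k(x,x')=\frac1D\sum_j\cos v_j\!\cdot\!(x-x').$$
O-RFGP reports $\hat\mu_t=\phi^\top\theta_t$ and $\hat\sigma_t^2=\phi^\top\Sigma_t\phi$. It starts from $\theta_0=0$, $\Sigma_0=I$ and updates
$$\theta_t=\theta_{t-1}+u_t\,\frac{y_t-\hat\mu_{t-1}(x_t)}{s_t},\qquad \Sigma_t=\Sigma_{t-1}-u_tu_t^\top,\tag{1}$$
where $s_t^2=\sigma^2+\hat\sigma_{t-1}^2(x_t)$ and $u_t=\Sigma_{t-1}\phi(x_t)/s_t$. This recursion computes GP regression with kernel $A\hat k$.

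### 3.2 Sampling Rules and Confidence Bands

A *sampling rule* chooses $x_t$ measurably from the frequencies, the earlier measurements and independent randomness. It may depend on $T$. It is *probing* if $x_t$ maximizes $\hat\sigma_{t-1}$ whenever $t\equiv1\pmod{n+1}$. ORC is probing, because each round takes one maximum-variance measurement and $n$ measurements at the robots.

The smallest valid confidence multiplier is
$$\beta_T^*=\max\Big\{1,\ \max_{0\le t\le T}\ \sup_{x\in\mathcal D}\frac{(f(x)-\hat\mu_t(x))^2}{\hat\sigma_t^2(x)}\Big\}.$$

## 4. Feature Requirements for Learning-Aided Coverage

### 4.1 Exact Exponents

**Assumption 2.** The measure $p$ has a density that is bounded away from zero on compact sets. For some norm $\|\cdot\|$, it satisfies $-\log p(v)/\|v\|\to1$ as $|v|\to\infty$.

Let $\Delta$ be the diameter of $\mathcal D$ in the dual norm $\|\cdot\|_*$. If $\|v\|=\tau|v|$, then $\Delta=\operatorname{diam}(\mathcal D)/\tau$. Put
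$$\kappa_*=\tanh(\pi\Delta/2),\qquad q_*=\operatorname{AGM}(1,\kappa_*)\in(0,1).$$
For $0<\kappa\le\kappa_*$ and $1<s<1/\kappa$, define
$$G_\kappa(s)=\frac2\pi\arctan\eta+\frac1\kappa\Big(\Delta-\frac2\pi\operatorname{artanh}\kappa\Big)\eta,\qquad \eta=\sqrt{\frac{1-\kappa^2s^2}{s^2-1}},\tag{2}$$
and
$$\Lambda(\kappa)=1+\int_1^{1/\kappa}G_\kappa\,ds,\qquad \Psi(\kappa)=1+\int_1^{1/\kappa}\min\{1,G_\kappa\}\,ds .$$
Lemma 5 shows that $\Lambda$ maps $(0,\kappa_*]$ bijectively onto $[1/q_*,\infty)$. Define $\psi$ by
$$\psi(\lambda)=\lambda\quad(0<\lambda\le1/q_*),\qquad \psi(\Lambda(\kappa))=\Psi(\kappa).$$
This function is continuous, tends to infinity, and satisfies $\psi(\lambda)<\lambda$ for $\lambda>1/q_*$.

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\rho=\min\Big\{1,\ q\,\psi\Big(\frac{1+\alpha}{q}\Big)\Big\}.$$
*Every sampling rule satisfies $\beta_T^*\lesssim T^{1-\rho}$ and $\|f-\hat\mu_T\|_\infty^2\gtrsim T^{-\rho}$. Every probing rule satisfies*
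$$\beta_T^*\approx T^{1-\rho},\qquad \|f-\hat\mu_T\|_\infty^2\approx T^{-\rho}.$$
*For $\alpha=0$, we have $\rho=1$ if and only if $q\ge q_*$.*

*Proof.* See Appendix C.

The theorem also gives the exact price of a smaller model. Any $q>0$ attains $\rho=1$ after the magnitude is increased, and this happens precisely when $\psi((1+\alpha)/q)\ge1/q$. Above the threshold, no tuning is needed and a stronger statement holds.

**Theorem 2.** *Under Assumptions 1 and 2, let $\alpha=0$ and $q>q_*$. There is $c>0$ such that, for every sampling rule, with high probability,*
$$|\hat\mu_t(x)-\mu_t(x)|+|\hat\sigma_t(x)-\sigma_t(x)|\le T^{-c}\sigma_t(x)\qquad\text{for all }t\le T,\ x\in\mathcal D,$$
*and $\beta_T^*\le(2d+5)\log T$.*

*Proof.* See Appendix D.

### 4.2 The Role of Analyticity

A stationary kernel is real analytic if and only if $p$ has an exponential moment (Lukacs, 1970, Chapter 7, applied to each coordinate). Part (a) below needs no regularity of $p$.

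**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that $k$ is not real analytic. Let $q<1$, $\alpha\ge0$ and $0<c<1-q$. For every probing rule, there is a sequence of horizons along which $\mathbb P(\beta_T^*>T^c)\to1$.*

*(b) Suppose that $k$ is real analytic and has a spectral density $p(v)\ge c_0e^{-C_0|v|}$ for some $c_0,C_0>0$. Then for every $q>0$ there is $\alpha\ge0$ such that $\beta_T^*\approx1$ for every sampling rule.*

*Proof.* See Appendix E.

### 4.3 Regret of ORC

As in Du et al. (2025), assume that the control law globally minimizes the surrogate cost $\ell(\cdot,\hat\mu_t-\sqrt\beta\,\hat\sigma_t)$ in each round.

**Corollary 1.** *Under Assumptions 1 and 2 and this idealization, ORC satisfies the following.*

*(a) If $\alpha=0$, $q>q_*$ and $\beta=(2d+5)\log T$, then $R_T=O_P(\sqrt T(\log T)^{d+1})$.*

*(b) For any $q,\alpha$ and $\varepsilon>0$, the choice $\beta=T^{1-\rho+\varepsilon}$ gives $R_T=O_P(T^{1-\rho/2+\varepsilon})$.*

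*Proof.* See Appendix F.

## 5. Examples

The rational quadratic kernel $(1+|x-x'|^2/\tau^2)^{-\nu}$, $\nu>0$, has spectral density proportional to $|v|^{\nu-d/2}K_{\nu-d/2}(\tau|v|)$, where $K$ is the modified Bessel function. Assumption 2 therefore holds with $\|v\|=\tau|v|$. A product of one-dimensional Cauchy kernels satisfies it with a weighted $\ell^1$ norm.

**Table 1.** Critical exponent as a function of the scaled diameter.

| $\Delta$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| $q_*$ | 0.284 | 0.482 | 0.649 | 0.819 | 0.958 | 0.998 |

The saving disappears quickly on larger domains, since $1-q_*\sim e^{-\pi\Delta}$ as $\Delta\to\infty$. The information gain of these kernels is only polylogarithmic (Lemma 1), so it does not predict the number of features needed. Matérn kernels and the kernels $e^{-|x-x'|^\gamma}$ with $0<\gamma<2$ fall under Theorem 3(a).

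## 6. Conclusion

For kernels with exponential spectral tails, one explicit function of the scaled diameter determines the accuracy and calibration exponents of O-RFGP under probing. For non-analytic kernels, a polynomially smaller model cannot stay calibrated under probing at all large horizons.

The results are asymptotic and concern a static field. The lower bounds apply to estimation and confidence bands, and we do not prove matching lower bounds on coverage regret. The squared exponential kernel has lighter spectral tails and lies outside Assumption 2.

## Appendix A. Information Gain and Confidence Bands

For a real signed measure $a$ on $\mathcal D$, write $a(g)=\int g\,da$, let $\|a\|_1$ be its total variation, and put $k(a,b)=\iint k\,da\,db$. Then
$$k(a,a)=\int|a(e_v)|^2dp(v),\qquad \hat k(a,a)=\frac1D\sum_j|a(e_{v_j})|^2 .$$
"Unit cubes" are the cells of a fixed unit grid in frequency space. For a kernel $k'$, let $\Gamma(k')$ be the supremum of $\log\det(I+\sigma^{-2}K')$ over its kernel matrices $K'$ on $T$ points. Put $\hat\Gamma=\Gamma(A\hat k)$. Constants $C$ do not depend on $T$, and $T$ is always large.

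**Lemma 1.** *If the spectral probability measure of $k'$ has mass at most $1/(AT)$ outside $N$ unit cubes, then $\Gamma(Ak')\le CN(\log T)^{d+1}$. In particular, if $p$ has an exponential moment, then $\Gamma(k)$ and, with high probability, $\hat\Gamma$ are at most $C(\log T)^{2d+1}$.*

*Proof.* Let $m=\lceil\log T\rceil$. For $v$ in one of the cubes, with center $w$, approximate $e_v$ by $e_w$ times the degree-$m$ Taylor polynomial of $e_{v-w}$. The error on $\mathcal D$ is at most $C^m/m!\le1/(AT)$. Approximate every other $e_v$ by zero.

Any kernel matrix of $k'$ is then at most $2K_1+2K_2$ in the semidefinite order, where $K_1$ comes from the approximations and $K_2$ from the errors. We have
$$\operatorname{rank}K_1\le N(m+1)^d,\qquad \operatorname{tr}K_1\le4T,\qquad A\operatorname{tr}K_2\le2 .$$
Now use $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$. For the last claim, cover a ball of radius $C\log T$ by unit cubes. ∎

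Define
$$J(g)=\min_\theta\big\{|\theta|^2+T\|g-\phi^\top\theta\|_\infty^2\big\}.$$

**Lemma 2.** *(a) Every sampling rule satisfies $\beta_T^*=O_P(J(f)+\hat\Gamma)$.*

*(b) Every sampling rule satisfies $|\theta_T|^2=O_P(\beta_T^*\hat\Gamma)$.*

*(c) A probing rule satisfies $\|\hat\sigma_T\|_\infty^2\le C\hat\Gamma/T$ whenever $\hat\Gamma\le T$.*

*Proof.* Write $\phi_i=\phi(x_i)$. Then $\Sigma_t^{-1}=I+\sigma^{-2}\sum_{i\le t}\phi_i\phi_i^\top$, and
$$\sum_{t\le T}\log(s_t^2/\sigma^2)=\log\det\Sigma_T^{-1}\le\hat\Gamma.\tag{3}$$

(a) Let $f=\phi^\top\theta+h$ attain $J(f)$. Since $\theta_t=\sigma^{-2}\Sigma_t\sum_{i\le t}\phi_iy_i$,
$$\|\theta_t-\theta\|_{\Sigma_t^{-1}}\le|\theta|+\sigma^{-1}\sqrt T\|h\|_\infty+\sigma^{-2}\Big\|\sum_{i\le t}\phi_i\epsilon_i\Big\|_{\Sigma_t}.$$
By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta$, the square of the last term is at most $\log\det\Sigma_t^{-1}+2\log(1/\delta)$ for all $t$. Also,
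$$|f(x)-\hat\mu_t(x)|\le\hat\sigma_t(x)\|\theta_t-\theta\|_{\Sigma_t^{-1}}+\|h\|_\infty .$$
The claim follows because $\hat\sigma_t^2\ge A/(1+AT/\sigma^2)\ge1/(CT)$.

(b) In (1), split $y_t-\hat\mu_{t-1}(x_t)$ into $(f-\hat\mu_{t-1})(x_t)$ and $\epsilon_t$. Since $\sum_t u_tu_t^\top=I-\Sigma_T\preceq I$, the first parts contribute to $\theta_T$ a vector of squared length at most
$$\sum_t\frac{(f-\hat\mu_{t-1})(x_t)^2}{s_t^2}\le\beta_T^*\sum_t\Big(1-\frac{\sigma^2}{s_t^2}\Big)\le\beta_T^*\hat\Gamma .$$
The noise parts form a martingale. Given the frequencies, its second moment is at most $\mathbb E\sum_t|u_t|^2=\mathbb E\operatorname{tr}(I-\Sigma_T)\le\hat\Gamma$.

(c) There are at least $T/(n+1)$ probes. Each contributes at least $\log(1+\|\hat\sigma_T\|_\infty^2/\sigma^2)$ to (3). ∎

**Lemma 3.** *Let $k'$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $H'$. For $g\in C(\mathcal D)$ and $S>0$,*
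$$\inf_{g'\in H'}\big\{\|g'\|_{H'}^2+S\|g-g'\|_\infty^2\big\}=\sup_{a\ne0}\frac{a(g)^2}{k'(a,a)+\|a\|_1^2/S}.$$

*Proof.* The left side is the squared quotient norm induced on $C(\mathcal D)$ by the sum map $H'\oplus C(\mathcal D)\to C(\mathcal D)$. The denominator is the square of its dual norm. Apply the Hahn–Banach theorem. ∎

The quantity to be estimated is
$$\Xi(\lambda)=\sup_{a\neq0}\frac{k(a,a)}{\hat k(a,a)+D^{-\lambda}\|a\|_1^2}.$$

**Lemma 4.** *If $p$ has an exponential moment and $\lambda=(1+\alpha)/q$, then every sampling rule satisfies $\beta_T^*\lesssim1+\Xi(\lambda)/A$.*

*Proof.* For each multi-index $\gamma$, we have $\mathbb E(\partial^\gamma f(x))^2=\int v^{2\gamma}dp\le C^{2|\gamma|+2}(\gamma!)^2$. Cover $\mathcal D$ by a fixed number of sufficiently small cubes. On each, the Taylor series of $f$ converges geometrically in expected supremum norm. Truncation at degree $C\log T$ gives a piecewise polynomial $\tilde f$ with $\mathbb E\|f-\tilde f\|_\infty\le1/T$.

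Let $\xi_1,\dots,\xi_N$, with $N=O((\log T)^d)$, be an orthonormal basis for the span of its Gaussian coefficients. Put $f_j(x)=\mathbb E[f(x)\xi_j]$ and $\bar f=\sum_j\xi_jf_j=\mathbb E[f\mid\xi]$. Conditional Jensen gives $\mathbb E\|f-\bar f\|_\infty\le2/T$.

By Cauchy–Schwarz, $a(f_j)^2\le k(a,a)$. Since $D^\lambda\ge AT$, Lemma 3 gives $J(f_j)\le\Xi(\lambda)/A$. As $J^{1/2}$ is a norm,
$$J(f)^{1/2}\le(\Xi(\lambda)/A)^{1/2}\sum_j|\xi_j|+\sqrt T\,\|f-\bar f\|_\infty .$$
Now apply Lemmas 1 and 2(a). ∎

## Appendix B. The Extremal Problem

The sampled frequencies fill the ball $\|v\|\le W$, where $W$ is about $\log D$. The next lemmas determine how large $a(e_v)$ can be outside this ball when it is controlled inside.

**Lemma 5.** *(a) The map $\Lambda:(0,\kappa_*]\to[1/q_*,\infty)$ is a continuous decreasing bijection. The function $\psi$ is continuous and tends to infinity. The difference $\lambda-\psi(\lambda)$ is strictly increasing on $[1/q_*,\infty)$.*

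*(b) For each $\kappa\in(0,\kappa_*]$, there is a uniformly continuous subharmonic function $U=U_\kappa$ on $\mathbb C$ with these properties:*

1. *$U$ is harmonic outside $E=\{s\in\mathbb R:|s|\le1\text{ or }|s|\ge1/\kappa\}$.*
2. *$U(z)=\Delta|\operatorname{Im}z|+O(1)$.*
3. *On $\mathbb R$, $U$ is even. It equals $s$ on $[0,1]$, has derivative $G_\kappa$ on $(1,1/\kappa)$, and equals $\Lambda(\kappa)$ on $[1/\kappa,\infty)$.*
4. *$\max_{s\ge0}(U(s)-s)=\Lambda(\kappa)-\Psi(\kappa)$.*

*Proof.* (a) The function $G_\kappa(s)$ is positive and strictly decreasing in both $s$ and $\kappa$. It tends to infinity pointwise as $\kappa\downarrow0$. Hence $\Lambda$ is strictly decreasing, and $\Lambda,\Psi\to\infty$ as $\kappa\downarrow0$. Both are continuous by dominated convergence.

We have $G_{\kappa_*}<1$, whereas $G_\kappa(1+)=\infty$ for $\kappa<\kappa_*$. Thus $\Lambda-\Psi=\int(G_\kappa-1)_+$ is strictly decreasing and vanishes at $\kappa_*$.

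Finally, $\arctan\eta=t$ is equivalent to $s=(\kappa^2\cos^2t+\sin^2t)^{-1/2}$. Integrating the inverse function and using Gauss's formula for the AGM gives
$$\Lambda(\kappa_*)=\frac2\pi\int_0^{\pi/2}\frac{dt}{\sqrt{\kappa_*^2\cos^2t+\sin^2t}}=\frac1{q_*}.$$

(b) For $z$ in the open first quadrant, $(1-\kappa^2z^2)/(z^2-1)$ lies in the lower half-plane. With principal branches, $\eta$ therefore lies in the fourth quadrant. Formula (2) defines a holomorphic function $G$ with $\operatorname{Im}G<0$. Its boundary values are as follows.

| Boundary piece | $\eta$ | $G$ |
|---|---|---|
| $0<z<1$ | $-ir$, $r>1$ | $\operatorname{Re}G=1$ |
| $1<z<1/\kappa$ | positive | $\operatorname{Im}G=0$ |
| $z>1/\kappa$ | $-ir$, $0<r<\kappa$ | $\operatorname{Re}G=0$ |
| $z\in i(0,\infty)$ | $-ir$, $\kappa<r<1$ | $\operatorname{Re}G=0$ |

Near $0$ and $1$, $G$ is $O(\log(1/|z|))$ and $O(|z-1|^{-1/2})$, respectively. Elsewhere it is bounded, and $G=-i\Delta+O(|z|^{-2})$ at infinity.

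Set $U(z)=\operatorname{Re}\int_0^zG$ on the closed quadrant, and extend it evenly across both axes. Then $U$ is uniformly continuous and has properties 2 and 3.

In the quadrant, $U_x=\operatorname{Re}G$ and $U_y=-\operatorname{Im}G$. The normal derivative vanishes on the imaginary axis and on $(1,1/\kappa)$, so reflection gives property 1. On $E$, away from $0,\pm1,\pm1/\kappa$, the distributional Laplacian is $2U_y(x+i0)\,dx\ge0$. These five points are removable by continuity, so $U$ is subharmonic. Property 4 holds because $G_\kappa$ decreases in $s$. ∎

Write $U^W(z)=W\,U(z/W)$. Under Assumption 2, $p(\|v\|\ge sW)\le e^{-sW+o(W)}$ for each $s\ge0$. Split $[s_1,\infty)$ into finitely many intervals on which $U$ is nearly constant. This gives, for each $s_1\ge0$,
$$\int_{\|v\|\ge s_1W}e^{U^W(\|v\|)}dp\le\exp\Big(W\max_{s\ge s_1}(U(s)-s)+o(W)\Big).\tag{4}$$
In the same way, $\int_{\|v\|\le W}e^{\|v\|}dp\le e^{o(W)}$.

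**Lemma 6.** *Let $M,W>0$. Suppose that $\|a\|_1^2\le Me^{W\Lambda(\kappa)}$, and that $|a(e_v)|^2\le Me^{\|v\|}$ for $\|v\|\le W$. Then $|a(e_v)|^2\le Me^{U^W(\|v\|)}$ for all $v$.*

*Proof.* Fix $\omega$ with $\|\omega\|=1$. On $\mathcal D$, the function $\omega\cdot x$ ranges over an interval of length at most $\Delta$, with some midpoint $c$. The entire function $F(z)=\int e^{iz(\omega\cdot x-c)}da(x)$ satisfies $|F(z)|^2\le\|a\|_1^2e^{\Delta|\operatorname{Im}z|}$.

Hence $\log(|F|^2/M)-U^W$ is bounded above, subharmonic outside $WE$, and nonpositive on $WE$. The maximum principle for functions bounded above allows the single exceptional boundary point $\infty$ (Ransford, 1995, Theorem 3.6.9). The function is therefore nonpositive everywhere. Finally, $|F(s)|=|a(e_{s\omega})|$ for real $s$. ∎

**Lemma 7.** *Suppose that $p(v)\ge e^{-\|v\|}D^{-o(1)}$ uniformly on $\|v\|\le2\log D$, and fix $\lambda>0$. There is $W=(1-o(1))\log D$ such that, with high probability, for all $a$ and all $\|v\|\le W$,*
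$$|a(e_v)|^2\le D^{o(1)}e^{\|v\|}\big(\hat k(a,a)+D^{-\lambda}\|a\|_1^2\big).$$
*The same bound holds deterministically with $k$ in place of $\hat k$.*

*Proof.* Let $m=\lceil\log D\rceil$, and split each unit cube into subcubes of side $1/(4dm^2)$. If a unit cube $Q$ contains a point $v$ with $\|v\|\le\log D$, then each of its subcubes has $p$-mass at least $e^{-\|v\|}D^{-o(1)}$.

Choose $W=(1-o(1))\log D\le\log D$ so that this mass is at least $(\log D)/D$ whenever $\|v\|\le W$. Only polylogarithmically many subcubes are involved. By the Chernoff bound, with high probability each has empirical mass at least half its $p$-mass.

On $Q$, the function $w\mapsto a(e_w)$ differs from its degree-$m$ Taylor polynomial $P$ by at most $C^m\|a\|_1/m!\le D^{-\lambda}\|a\|_1$. Markov's polynomial inequality gives $|\partial_iP|\le2m^2\max_Q|P|$. Thus $|P|\ge\frac12\max_Q|P|$ on a whole subcube $Q'$, and
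$$|a(e_v)|\le2\inf_{w\in Q'}|a(e_w)|+3D^{-\lambda}\|a\|_1 .$$
The squared infimum is at most $\hat k(a,a)$ divided by the empirical mass of $Q'$. It is also at most $k(a,a)/p(Q')$. ∎

The next lemma shows that Lemma 6 is sharp along a longest chord of $\mathcal D$. This is why the exponents depend only on $\Delta$.

**Lemma 8.** *Under Assumption 2, for every $\lambda\ge1/q_*$ there are deterministic real signed measures $a=a_T$ on $\mathcal D$ such that*
$$\hat k(a,a)\lesssim1,\qquad \|a\|_1^2\lesssim D^{\lambda},\qquad k(a,a)\gtrsim D^{\lambda-\psi(\lambda)}.$$

*Proof.* Choose $\kappa$ with $\Lambda(\kappa)=\lambda$. Choose $W=(1+o(1))\log D$ with $D\,p(\|v\|>W)\to0$. Let $z_0\in[W,W/\kappa]$ maximize $U^W(s)-s$. By uniform continuity of $U$, the oscillation of $U^W$ on unit discs is uniformly $o(W)$.

*Step 1: an entire function.* We use the following form of Hörmander (1990, Theorem 4.4.2). If $V$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-V}<\infty$, then $\bar\partial u=g$ has a solution with
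$$\int|u|^2e^{-V}(1+|z-z_0|^2)^{-2}\le\int|g|^2e^{-V}.$$
Apply it with the standard singular weight $V=U^W+\log|z-z_0|^2$ and with $g=\bar\partial\chi$. Here $\chi$ is a translate of a fixed smooth cutoff, equal to one near $z_0$ and supported in the unit disc about $z_0$.

The solution $u$ is holomorphic near $z_0$, and integrability forces $u(z_0)=0$. Hence $F_0=e^{U^W(z_0)/2}(\chi-u)$ is entire, with $|F_0(z_0)|^2=e^{U^W(z_0)}$. The mean value inequality on unit discs gives
$$|F_0(z)|^2\le e^{U^W(z)+o(W)}(1+|z-z_0|)^6 .$$

*Step 2: a measure on an interval.* With $\operatorname{sinc}z=(\sin z)/z$, put
$$F(z)=F_0\big(z_0+(1-W^{-1})(z-z_0)\big)\,\operatorname{sinc}^4\frac{\Delta(z-z_0)}{8W}.$$
This function has exponential type at most $\Delta/2$. For real $s=O(W)$, the argument of $F_0$ is $s+O(1)$. For larger $|s|$, $U^W$ is constant. Therefore
$$|F(s)|^2\le e^{U^W(s)+o(W)}(1+|s-z_0|)^{-2}\qquad(s\in\mathbb R).$$
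By the Paley–Wiener theorem, $F(z)=\int_{-\Delta/2}^{\Delta/2}e^{izt}\zeta(t)\,dt$ for some $\zeta\in L^2$. Plancherel's identity gives $\|\zeta\|_{L^1}^2\le e^{W\lambda+o(W)}$. By Cauchy's estimate, $|F|\ge|F(z_0)|/2$ within a distance $e^{-o(W)}$ of $z_0$.

*Step 3: a measure on a chord.* By convexity, $\mathcal D$ contains a chord $\{x_0+tb:|t|\le\Delta/2\}$ with $\|b\|_*=1$. Let $a$ be the image of $\zeta(t)\,dt$ on this chord. Then $|a(e_v)|=|F(b\cdot v)|$ and $|b\cdot v|\le\|v\|$, so
$$\int_{\|v\|\le W}|a(e_v)|^2dp\le e^{o(W)}.\tag{5}$$
Choose $\omega$ with $\|\omega\|=b\cdot\omega=1$. Integration over a ball of radius $e^{-o(W)}$ about $z_0\omega$ gives
$$\int|a(e_v)|^2dp\ge e^{U^W(z_0)-z_0-o(W)}=e^{W(\lambda-\psi(\lambda))-o(W)}.\tag{6}$$
Since $p$ is symmetric, each of these integrals is the sum of the corresponding integrals for $\operatorname{Re}a$ and $\operatorname{Im}a$. Replace $a$ by a part that satisfies (6). With high probability all $\|v_j\|\le W$, so (5) and Markov's inequality give $\hat k(a,a)\lesssim1$. ∎

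## Appendix C. Proof of Theorem 1

Let $\lambda=(1+\alpha)/q$, so that $D^\lambda\approx AT$.

**Upper bounds.** Choose $\kappa$ with $\Lambda(\kappa)=\max\{\lambda,1/q_*\}$, and take $W$ from Lemma 7. With high probability, every $a\neq0$ satisfies the hypotheses of Lemma 6 with $M=D^{o(1)}(\hat k(a,a)+D^{-\lambda}\|a\|_1^2)$. Integrating its conclusion against $p$ gives
$$\Xi(\lambda)\lesssim\int e^{U^W(\|v\|)}dp.\tag{7}$$
By (4) and Lemma 5, $\Xi(\lambda)\lesssim D^{\lambda-\psi(\lambda)}$. Lemma 4 now gives $\beta_T^*\lesssim T^{1-\rho}$.

For a probing rule, Lemmas 1 and 2(c) give
$$\|f-\hat\mu_T\|_\infty^2\lesssim\beta_T^*/T\lesssim T^{-\rho}.$$
All remaining claims therefore follow once we show $\|f-\hat\mu_T\|_\infty^2\gtrsim T^{-\rho}$ for every rule.

**Lower bound when $\rho=1$.** Fix $x$ and $t\le T$. For $w\in\mathbb R^t$, put
$$a_w=\delta_x-\sum_iw_i\delta_{x_i},\qquad \mathcal Q(w)=k(a_w,a_w)+\sigma^2|w|^2 .$$
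Then $\sigma_t^2(x)=\min_w\mathcal Q(w)$. The triangle inequality gives
$$1\le k(a_w,a_w)^{1/2}+\sqrt T|w|\le\sqrt{(1+T/\sigma^2)\,\mathcal Q(w)}.\tag{8}$$
Given the frequencies and the data, $f(x)$ is thus Gaussian with variance at least $1/(CT)$, while $\hat\mu_T(x)$ is fixed. Hence $(f(x)-\hat\mu_T(x))^2\gtrsim1/T$.

**Lower bound when $\rho<1$.** Here $\psi(\lambda)<1/q\le\lambda$, so $\lambda>1/q_*$. Fix $\lambda'>\lambda$, and take $a$ from Lemma 8 for $\lambda'$. By Lemmas 1 and 2(b) and the upper bound on $\beta_T^*$,
$$a(\hat\mu_T)^2\le A\,\hat k(a,a)\,|\theta_T|^2\lesssim AT^{1-\rho}\approx D^{\lambda-\psi(\lambda)}.$$
On the other hand, $a(f)\sim\mathcal N(0,k(a,a))$. Thus $a(f)^2\gtrsim D^{\lambda'-\psi(\lambda')}$, which is larger by a power of $T$ by Lemma 5(a). Consequently,
$$\|f-\hat\mu_T\|_\infty^2\ge\frac{a(f-\hat\mu_T)^2}{\|a\|_1^2}\gtrsim D^{-\psi(\lambda')}.$$
Let $\lambda'\downarrow\lambda$. ∎

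## Appendix D. Proof of Theorem 2

**Step 1: splitting the plane waves.** Fix $q_*<q_1<q_2<q$. Set $\kappa=\kappa_*$, $W=q_1\log T$ and $S=e^{W\Lambda(\kappa_*)}=T^{q_1/q_*}$. Lemma 6 and the deterministic part of Lemma 7 give
$$|a(e_v)|^2\le B(v)\big(k(a,a)+\|a\|_1^2/S\big),\qquad B(v)=T^{o(1)}e^{U^W(\|v\|)} .$$
Let $H$ be the complexified RKHS of $k$. Apply Lemma 3 to the real and imaginary parts of $e_v$. After enlarging $B$ by a constant factor, we obtain
$$e_v=g_v+h_v,\qquad \|g_v\|_H^2+S\|h_v\|_\infty^2\le B(v).$$
The choice is measurable if $g_v$ is taken constant on the cells of a sufficiently fine grid.

Since $G_{\kappa_*}<1$, the function $s-U(s)$ vanishes on $[0,1]$ and strictly increases afterwards. By (4), for some $c_1>0$,
$$\mathbb EB\le T^{o(1)},\qquad \mathbb E\big[B;\ \|v\|>q_2\log T\big]\le T^{-c_1}.$$
Also, $B\le T^{q_2+o(1)}$ on $\|v\|\le q_2\log T$. Use the Hilbert–Schmidt variance on this ball and the triangle inequality outside it:
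$$\mathbb E\Big\|\frac1D\sum_jg_{v_j}\otimes g_{v_j}-\mathbb E\,g_v\otimes g_v\Big\|_{\rm op}\le T^{(q_2-q)/2+o(1)}+2T^{-c_1}.$$
Moreover, $\mathbb E\|h_v\|_\infty^2\le T^{-q_1/q_*+o(1)}$.

Put $\delta=T^{-2c}$ with $c>0$ small. With high probability, the operator norm above is at most $\delta$, and
$$\frac1D\sum_j\|h_{v_j}\|_\infty^2+\mathbb E\|h_v\|_\infty^2\le\delta^2/T.$$
Condition on such frequencies.

**Step 2: comparing the kernels.** Define the positive semidefinite forms
$$r(a,a)=\frac1D\sum_j|a(h_{v_j})|^2+\mathbb E|a(h_v)|^2,\qquad \mathsf m=k+\delta^{-2}r .$$
Then $\mathsf m(a,a)\le k(a,a)+\|a\|_1^2/T$.

The true and empirical means of $|a(g_v)|^2$ differ by at most $\delta k(a,a)$, and their sum is at most $5k(a,a)+4r(a,a)$. For complex numbers, $\big||g+h|^2-|g|^2\big|\le\delta|g|^2+2|h|^2/\delta$. Together these give $|(\hat k-k)(a,a)|\le6\delta\,\mathsf m(a,a)$. By polarization,
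$$|(\hat k-k)(a,b)|\le6\delta\sqrt{\mathsf m(a,a)\,\mathsf m(b,b)}.\tag{9}$$

**Step 3: variances.** By (8), $\|a_w\|_1^2\le CT\mathcal Q(w)$, so $\mathsf m(a_w,a_w)\le C\mathcal Q(w)$. Define $\hat{\mathcal Q}$ as $\mathcal Q$ with $\hat k$ in place of $k$. Then (9) gives $|\hat{\mathcal Q}-\mathcal Q|\le C\delta\mathcal Q$. Taking minima yields $|\hat\sigma_t^2-\sigma_t^2|\le C\delta\sigma_t^2$ for all designs simultaneously.

**Step 4: means.** Let $K_t$ be the exact kernel matrix. Let $b_t$ be the measure with weights $(K_t+\sigma^2I)^{-1}(y_1,\dots,y_t)^\top$ at $x_1,\dots,x_t$. If $\hat w$ minimizes $\hat{\mathcal Q}$, its normal equations give
$$\mu_t(x)-\hat\mu_t(x)=(k-\hat k)(a_{\hat w},b_t).$$
By (9) and Step 3, $|\mu_t-\hat\mu_t|\le C\delta\,\sigma_t\,\mathsf m(b_t,b_t)^{1/2}$.

Write the Cholesky factorization as $K_t+\sigma^2I=L_tL_t^\top$. Then $b_t=b_{t-1}+\xi_tc_t$, where $c_t$ is the predictable measure whose weights form the last row of $L_t^{-1}$. The variable $\xi_t$ is the standardized innovation of the exact GP, which is conditionally standard normal. Doob's inequality gives
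$$\mathbb E\max_{t\le T}\mathsf m(b_t,b_t)\le4\,\mathbb E\operatorname{tr}\big((K_T+\sigma^2I)^{-1}[\mathsf m(x_i,x_j)]\big)\le4\big(\Gamma(k)+\sigma^{-2}\big).$$
The right side is polylogarithmic by Lemma 1. This proves the first claim.

**Step 5: bands.** For fixed $t$ and $x$, the variable $(f(x)-\mu_t(x))/\sigma_t(x)$ is standard normal. Take a union bound over $t\le T$ and a $1/T$-net of $\mathcal D$. With high probability, all these variables have square at most $(2d+4)\log T$.

The Lipschitz constant of $f$ is $O_P(1)$, and that of $\sigma_t$ is at most $C$. That of $\mu_t$ is at most $Ck(b_t,b_t)^{1/2}\lesssim1$, uniformly in $t$. Since $\sigma_t^2\ge1/(CT)$, leaving the net changes the standardized error by $o(1)$. The first claim now gives $\beta_T^*\le(2d+5)\log T$. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** Suppose that $\liminf_T\mathbb P(\beta_T^*\le T^c)>0$. We show that $p$ has an exponential moment. For $u\ge1$, define
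$$N(u)=\sum_{Q}\min\{1,u\,p(Q)\},\qquad R(u)=\min\{R\ge0:\ p(|v|_\infty>R)\le1/u\},$$
where $Q$ runs over the unit cubes. Both functions are nondecreasing, and $1\le N(u)\le u$.

Let $\hat N$ count the cubes that contain some $\pm v_j$. Then $\mathbb E\hat N\le4N(T^q)$, and Lemma 1 gives $\hat\Gamma\lesssim\hat N\lesssim N(T^q)$. Since $q<1$, Lemma 2(b,c) applies and gives
$$J(f)\le|\theta_T|^2+T\|f-\hat\mu_T\|_\infty^2\lesssim\beta_T^*N(T^q).\tag{10}$$

*Step 1: the spectral mass missed by the features.* Let $m=\lceil\log(AT)\rceil$. Let $a_0$ be the law of the average of $m$ independent uniform points in a cube of half-side $r$ inside $\mathcal D$. Then
$$|a_0(e_w)|=\prod_i|\operatorname{sinc}(rw_i/m)|^m\le1/(AT)\qquad\text{for }|w|_\infty\ge L:=em/r .$$
Let $\Omega$ be the set of frequencies within $|\cdot|_\infty$-distance $L$ of some $\pm v_j$.

Define $J_2$ as $J$ with the $L^2(a_0)$ norm in place of the supremum norm. It is a nonnegative quadratic form with $J_2\le J$, and it extends to complex functions by allowing complex $\theta$. For $v\notin\Omega$ we have $|a_0(\phi\,\bar e_v)|^2\le1/T$. Thus, for every $\theta$,
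$$1=a_0(e_v\bar e_v)\le\|e_v-\phi^\top\theta\|_{L^2(a_0)}+|\theta|/\sqrt T .$$
It follows that $J_2(e_v)\ge T/2$. Given the frequencies,
$$\mathbb EJ_2(f)=\int J_2(e_v)\,dp\ge T\,p(\Omega^c)/2 .$$

A nonnegative Gaussian quadratic form $Y$ satisfies $\mathbb Ee^{-sY}\le(1+2s\,\mathbb EY)^{-1/2}$. Hence $\mathbb P(Y<\varepsilon\,\mathbb EY)\le e\sqrt\varepsilon$. Combining this with (10) gives
$$T\,p(\Omega^c)\lesssim\beta_T^*N(T^q).$$
Therefore, for each $\varepsilon>0$ and every large $T$, some realization of the frequencies satisfies
$$\hat N\le T^\varepsilon N(T^q),\qquad p(\Omega^c)\le T^{c-1+\varepsilon}N(T^q),\qquad \max_j|v_j|_\infty\le R(T^{q+\varepsilon}).\tag{11}$$

*Step 2: $N$ grows subpolynomially.* At most $(2L+3)^d\hat N$ cubes meet $\Omega$. So (11) gives
$$N(T^{1-c})\le(2L+3)^d\hat N+T^{1-c}p(\Omega^c)\le T^{2\varepsilon}N(T^q).$$
The number $\nu=\limsup_{u\to\infty}\log N(u)/\log u\in[0,1]$ thus satisfies $(1-c)\nu\le q\nu+2\varepsilon$ for all $\varepsilon>0$. Since $1-c>q$, we obtain $\nu=0$.

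*Step 3: the tails are exponential.* Now (11) gives $p(\Omega^c)\le T^{c-1+2\varepsilon}$, and hence
$$R(T^{1-c-2\varepsilon})\le R(T^{q+\varepsilon})+L .$$
Take $3\varepsilon<1-c-q$. Then there is $\vartheta<1$ such that $R(u)\le R(u^\vartheta)+C\log u$ for all large $u$. Iteration yields $R(u)=O(\log u)$. So $p$ has an exponential moment, and $k$ is real analytic.

**Part (b).** Use the norm $\|v\|=C_0|v|$ and the corresponding $\Delta$. The hypothesis of Lemma 7 holds. Inequality (7) uses only Lemmas 5–7, so it remains valid.

Because $p$ has an exponential moment, there is $s_1>1$ with $p(\|v\|>s_1W)\le1/T$ for large $T$. Choose $\kappa$ so small that $\int_{s_1}^{1/\kappa}G_\kappa\ge1/q$. Put $\lambda=\Lambda(\kappa)$ and $\alpha=q\lambda-1>0$. Then $U(s_1)\le\lambda-1/q$, and (7) gives
$$\Xi(\lambda)\lesssim e^{W\lambda}\big(e^{-W/q}+1/T\big)\approx A .$$
Lemma 4 completes the proof. ∎

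## Appendix F. Regret Analysis

We prove Corollary 1 by the optimism argument of Benevento et al. (2020) and Du et al. (2025). In both cases of the corollary, Theorems 1 and 2 give $\beta\ge\beta_T^*$ with high probability.

On this event, the surrogate $\hat f=\hat\mu_t-\sqrt\beta\,\hat\sigma_t$ satisfies $0\le f-\hat f\le2\sqrt\beta\,\hat\sigma_t$. The chosen configuration $\mathbf x$ therefore has $\ell(\mathbf x,\hat f)\le\min\ell(\cdot,f)$. Its regret is at most
$$\ell(\mathbf x,f-\hat f)\le C\sqrt\beta\,\|\hat\sigma_t\|_\infty .$$
The regret of a round is also at most $C\|f\|_\infty$.

Each round contains a probe, so (3) bounds the sum of $\min\{1,\|\hat\sigma_t\|_\infty^2\}$ over rounds by $C\hat\Gamma$. By Cauchy–Schwarz,
$$R_T\le C(1+\|f\|_\infty)\sqrt{\beta T\hat\Gamma}.$$
Lemma 1 gives both claims. ∎
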